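\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{\,{:}#1{:}\,}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A sharp threshold for distinguishing simulated from true increments of a Rosenblatt process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The increments of a Rosenblatt process of index $H$ are usually simulated by summing the centered squares of a long memory Gaussian sequence over blocks of length $n$. We prove that the total variation distance between $N$ simulated and $N$ true increments has exact order $\min(1,\sqrt N\,n^{1-2H})$, and that the same holds for Hermite processes of every order $q\geq2$. The Whittle estimator notices the difference only at a second, larger sample size, beyond which it is dominated by a bias that we compute.
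\end{abstract}

\textbf{AMS Classification Numbers:} Primary 60G18; Secondary 60F05, 60H07, 62F12, 65C05.

\section{Introduction}

The Rosenblatt process is the simplest non-Gaussian limit in the theorem of Dobrushin, Major and Taqqu (see \cite{DM}, \cite{Ta}). It is the member of order $q=2$ of the family of Hermite processes, which are self-similar of index $H\in(1/2,1)$, have stationary increments, and have the covariance of the fractional Brownian motion. This makes it a standard test case for statistical methods designed for long memory (see \cite{TV}, \cite{BT1}, \cite{AT}).

The finite sample behavior of such methods is assessed by simulation, and the usual generator is the limit theorem itself. One draws $Nn$ terms of a long memory Gaussian sequence and sums their centered squares over $N$ consecutive blocks of length $n$. Bardet and Tudor \cite{BT} proceed in this way in their study of the Whittle estimator of $H$. They show that this estimator converges at rate $N^{1-H}$, with a Rosenblatt limit. Yet for $H=0.55$ their Table 1 reports the mean values $0.570$, $0.582$ and $0.571$ for $N=1000$, $5000$ and $20000$, while the standard deviation falls from $0.030$ to $0.008$. A bias that does not shrink with $N$ points to the samples rather than to the estimator. It suggests the following question: for a given $n$, how long can a simulated sample be before some statistical procedure tells it from a true one?

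The total variation bounds that we know of concern a fixed number of blocks. For $N=1$ and a fractional Gaussian noise, Breton and Nourdin \cite{BN} obtained the rate $n^{(1/2-H)/q}$, which Zintout \cite{Zi} improved to $n^{1/2-H}$ when $q=2$. Rates in the Kolmogorov distance for more general functionals are in \cite{ALOV}. For each fixed $N$, convergence in total variation follows from \cite{NNP} and the absolute continuity proved in \cite{LNNT}, with no control of the dependence on $N$. Wavelet methods (see \cite{AP}, \cite{AHL}) come with pathwise error bounds, which do not control the total variation distance. None of these results says what happens when $N$ and $n$ are both large, as they are in a Monte-Carlo study.

We answer the question for Hermite processes of all orders $q\geq2$. Uniformly in $N$, the total variation distance between the simulated and the true sample is of order
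$$
\min\big(1,\sqrt N\,n^{1-2H}\big).
$$
The two laws merge if $N\ll n^{4H-2}$, they are mutually contiguous if $N=O(n^{4H-2})$, and they become singular if $N\gg n^{4H-2}$, however the simulated sample is rescaled. For $H=0.55$, a faithful sample of length $N$ therefore requires blocks of length $n\gg N^5$. The cause is a missing white noise. Once it is added, $n\gg N^{1/(2H)}$ suffices in the Rosenblatt case. We also show that the Whittle estimator has its own threshold: on simulated data it obeys the limit theorem of \cite{BT} if and only if $N\ll n^{(2H-1)/(1-H)}$.

The difficulty is to obtain the factor $\sqrt N$ of independent observations for a sequence with long memory and no usable density. The main observation is that the underlying Gaussian process contains, in each block, a fixed number of independent components whose size does not depend on $n$ or $N$. Conditionally on everything else, the $N$ observations are independent and have smooth laws. We combine this with classical tools: Gaussian interpolation in the manner of Slepian and Kahane, Malliavin's integration by parts, and Hoeffding's orthogonal decomposition. Our test removes the long memory terms of a quadratic statistic, in the spirit of the adjusted variations of Tudor and Viens \cite{TV}. Replacing neglected small scales by a Gaussian term is also an old idea, see \cite{AR} for L\'evy processes and \cite{VT}, \cite{LP} for the Rosenblatt distribution. A model for the form of our main theorem is the transition between Wishart and Gaussian matrices in \cite{BDER}.

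One point is left open. When $N/n^{4H-2}$ has a positive finite limit, the distance stays away from $0$ and $1$, but we do not prove that it converges.

Section \ref{prelim} describes the processes, the generator and the estimator. Section \ref{results} states the limit theorems, Section \ref{mc} draws their consequences for simulation studies, and Section \ref{proofs} contains the proofs.

\section{Preliminaries}\label{prelim}

Throughout the paper, $q\geq2$ is an integer, $H\in(1/2,1)$, and
$$
\alpha=\frac{2-2H}{q},\qquad\mbox{so that}\quad 0<q\alpha<1 .
$$
We write $I_k=[k,k+1)$. The total variation norm of a signed measure is $\|\cdot\|$, and $\dtv(P,P')=\frac12\|P-P'\|$. The symbol $\Delta$ denotes the Laplacian of $\R^N$, and $C_b^\infty$ the bounded smooth functions with bounded derivatives of all orders.

\subsection{Wick powers and Wiener chaos}

Let $\He_p(z;v)=v^{p/2}\He_p(z/\sqrt v)$, where $\He_p$ is the monic Hermite polynomial of degree $p$. Then
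\begin{equation}\label{heat}
\partial_z\He_p=p\He_{p-1},\qquad \big(\partial_v+\tfrac12\partial_z^2\big)\He_p=0 .
\end{equation}
For a centered Gaussian variable $\xi$, put $\wick{\xi^p}=\He_p(\xi;\E\xi^2)$. If $(\xi_1,\dots,\xi_4)$ is a centered Gaussian vector with covariances $K_{ij}$, then $\E[\wick{\xi_1^p}\wick{\xi_2^p}]=p!K_{12}^p$, and the diagram formula gives
\begin{equation}\label{diagram}
\Cov\big(\wick{\xi_1^p}\wick{\xi_2^p},\ \wick{\xi_3^p}\wick{\xi_4^p}\big)
=\sum_{\substack{j+j_1+j_2=p\\ j<p}}\frac{(p!)^4}{(j!\,j_1!\,j_2!)^2}\,
(K_{12}K_{34})^j(K_{13}K_{24})^{j_1}(K_{14}K_{23})^{j_2}.
\end{equation}
By hypercontractivity, all $L^r$ norms with $r<\infty$ are equivalent on a sum of Wiener chaoses of bounded order. These facts can be found in \cite{Ja}. We also use the inequality of Carbery and Wright \cite{CW}: for a standard Gaussian variable $G$ and a nonzero polynomial $P$ of degree at most $p$,
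\begin{equation}\label{cw}
\mathbb P\big(|P(G)|\leq t\,\|P(G)\|_2\big)\leq C_p\,t^{1/p},\qquad t>0 .
\end{equation}

\subsection{The Rosenblatt process and its simulation}

The Hermite process of order $q$ is the multiple Wiener-It\^o integral
$$
Z_t=c_{q,H}\int_{\R^q}\Big(\int_0^t\prod_{i=1}^q(x-y_i)_+^{-(1+\alpha)/2}dx\Big)dW(y_1)\cdots dW(y_q),
$$
and the Rosenblatt process is the case $q=2$. We choose $c_{q,H}>0$ so that $\sigma^2:=\E Z_1^2=q!/(H(2H-1))$. For $q=2$, a variable distributed as $Z_1/\sigma$ is called a standard Rosenblatt variable. Put
$$
K(x,y)=|x-y|^{-\alpha},\qquad r_j(\ell)=\int_{I_0}\int_{I_\ell}K(x,y)^j\,dy\,dx\qquad(0\leq j\leq q,\ \ell\in\Z).
$$
The increments $Y_k=Z_{k+1}-Z_k$ form a centered stationary sequence with covariance $q!\,r_q$.

Let $X=(X_i)_{i\in\Z}$ be a centered stationary Gaussian sequence with covariance $\rho$. The simulated increments are
\begin{equation}\label{gen}
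Y_k^{(n)}=n^{-H}\sum_{i=kn}^{kn+n-1}\wick{X_i^q}.
\end{equation}
We denote by $P_N$ and $P_N^{(n)}$ the laws of $(Y_k)_{0\leq k<N}$ and $(Y^{(n)}_k)_{0\leq k<N}$. The following condition is in force in all our statements.

\medskip\noindent
{\bf Assumption A:} $\rho(j)=j^{-\alpha}+O(j^{-\alpha-1})$ as $j\to\infty$, the sequence $X$ has a spectral density bounded below by a positive multiple of $|\lambda|^{\alpha-1}$ on $[-\pi,\pi]$, and
\begin{equation}\label{kappa}
\kappa:=q!\lim_{T\to\infty}\Big(\frac{2T^{2H-1}}{2H-1}-\sum_{|j|\leq T}\rho(j)^q\Big)\neq0 .
\end{equation}

The limit in (\ref{kappa}) exists because of the first condition. By \cite{DM} and \cite{Ta}, for fixed $N$ the law $P_N^{(n)}$ converges weakly to $P_N$ as $n\to\infty$. All moments converge too, by hypercontractivity. The two usual choices of $X$ are covered.

\begin{lemma}\label{examples}
Assumption A holds with $\kappa>0$ in the following cases.
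\begin{enumerate}
\item $X$ is the fractional Gaussian noise with covariance $\rho=r_1$, and $q\geq2$. We then write $\kappa^*$ for $\kappa$.
\item $X$ is the FARIMA$(0,H/2,0)$ sequence with $\rho(j)=\Gamma(|j|+H/2)/\Gamma(|j|+1-H/2)$, and $q=2$. Here
\begin{equation}\label{farima}
\frac{\kappa}{\sigma^2}=\frac{\pi^2H\,\Gamma(2-2H)}{\Gamma(1-H)^4\sin^2(\pi H/2)} .
\end{equation}
\end{enumerate}
\end{lemma}

From now on, $c$ and $C$ denote positive constants depending only on $q$, $H$ and $\rho$, as do the constants implied by $O(\cdot)$. We set
$$
\eps_n=\kappa\,n^{1-2H},\qquad \eta_n=n^{1-2H-\alpha}=n^{(q-1)\alpha-1}.
$$
Thus $1/n\leq\eta_n=o(|\eps_n|)$, and $\eta_n=n^{-H}$ when $q=2$.

\subsection{The Whittle estimator}

For $h\in(1/2,1)$, let $f_h$ be the spectral density of the fractional Gaussian noise of index $h$ and variance one:
\begin{equation}\label{fh}
f_h(\lambda)=\frac{\Gamma(2h+1)\sin(\pi h)}{\pi}\,(1-\cos\lambda)\sum_{k\in\Z}|\lambda+2k\pi|^{-1-2h}.
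\end{equation}
Integrals of functions of $\lambda$ are over $[-\pi,\pi]$ unless stated otherwise. Write $f_h=a_hg_h$, where the constant $a_h$ is such that $\int\log g_h=0$. The integrated periodogram of the simulated sample is
$$
\widehat J_{N,n}(g)=\frac1{2\pi N}\int g(\lambda)\Big|\sum_{k=0}^{N-1}Y_k^{(n)}e^{-ik\lambda}\Big|^2d\lambda .
$$
Fix a compact interval $\Theta\subset(1/2,1)$ with $H$ in its interior. The Whittle estimator (see \cite{FT}, \cite{BT}) is a measurable minimizer $\widehat H_{N,n}$ of $h\mapsto\widehat J_{N,n}(1/g_h)$ over $\Theta$. It does not depend on the scale of the data.

\section{Limit theorems for long simulated samples}\label{results}

We join the simulated law to the true one along a path of Gaussian covariances. The derivative along this path is a second order differential operator with random coefficients. We will see that it is nearly a multiple of the Laplacian, and that the Laplacian of $P_N$ has norm of order $\sqrt N$.

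\subsection{Interpolation between the two laws}

The step process $x\mapsto n^{\alpha/2}X_{\lfloor nx\rfloor}$ has covariance
$$
K_n(x,y)=n^\alpha\rho(\lfloor nx\rfloor-\lfloor ny\rfloor),
$$
and $Y_k^{(n)}$ is the integral of its $q$th Wick power over $I_k$. To stay in finite dimension, we approximate $Y$ by a much finer generator. Let $m$ be a multiple of $n$, which will tend to infinity with $N$ and $n$ fixed, and put
$$
K_m^*(x,y)=m^\alpha r_1(\lfloor mx\rfloor-\lfloor my\rfloor),\qquad D=K_m^*-K_n,\qquad L_s=K_n+sD\quad(0\leq s\leq1).
$$
Let $\xi_s$ be a centered Gaussian process with covariance $L_s$. It is constant on the cells $[i/m,(i+1)/m)$. Define
$$
F^s=(F^s_k)_{0\leq k<N},\qquad F_k^s=\int_{I_k}\wick{\xi_s(x)^q}dx .
$$
Then $F^0$ has law $P_N^{(n)}$, and the law of $F^1$ tends to $P_N$ as $m\to\infty$.

Let $z=(z_i)$ be the values of $\xi_s$ on the cells of $[0,N)$, and $D_{ij}$ the values of $D$. For a smooth $\Psi$ whose derivatives have polynomial growth, the Gaussian interpolation formula reads
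$$
\frac d{ds}\E\Psi(s,z)=\E\Big[\partial_s\Psi+\frac12\sum_{i,j}D_{ij}\partial_{z_i}\partial_{z_j}\Psi\Big].
$$
We apply it to $\Psi=\varphi(F^s)$ with $\varphi\in C_b^\infty(\R^N)$. The terms containing first derivatives of $\varphi$ cancel by (\ref{heat}), and there remains
\begin{equation}\label{interp}
\frac d{ds}\E\varphi(F^s)=\frac12\sum_{k,l=0}^{N-1}\E\big[B_{kl}\,\partial_k\partial_l\varphi(F^s)\big],
\end{equation}
where
$$
B_{kl}=q^2\int_{I_k}\int_{I_l}D(x,y)\wick{\xi_s(x)^{q-1}}\wick{\xi_s(y)^{q-1}}dy\,dx .
$$

\subsection{Asymptotic behavior of the total variation distance}

The matrix $(B_{kl})$ is close to $\beta(s)$ times the identity, with
$$
\beta(s)=q\,q!\int_0^1\int_\R D(x,y)L_s(x,y)^{q-1}dy\,dx .
$$

\begin{prop}\label{scalar}
We have $|\beta(s)|\leq Cn^{1-2H}$, $\int_0^1\beta(s)ds=\eps_n-\kappa^*m^{1-2H}$, and
$$
\sum_{k,l=0}^{N-1}\E\big(B_{kl}-\beta(s)\1_{k=l}\big)^2\leq CN\eta_n^2 .
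$$
\end{prop}

The next result removes the derivatives from $\varphi$ in (\ref{interp}). Its constant does not depend on the dimension.

\begin{prop}\label{ibp}
Let $n\geq65(q-1)$, $s\in[0,1]$ and $\varphi\in C_b^\infty(\R^N)$.
\begin{enumerate}
\item For each $(k,l)$, let $A_{kl}$ be a polynomial of degree at most $2q$ in the values of $\xi_s$ on $I_k\cup I_l$. Then, for $r\in\{0,1\}$,
$$
\Big|\sum_{k,l}\E\big[A_{kl}\,\partial_k\partial_l\Delta^r\varphi(F^s)\big]\Big|
\leq CN^{r/2}\,\|\varphi(F^s)\|_2\,\Big(\sum_{k,l}\E A_{kl}^2\Big)^{1/2}.
$$
\item If $0\leq\varphi\leq1$ and $y=\E\varphi(F^s)$, then $|\E\Delta\varphi(F^s)|\leq C\sqrt N\,y\log(e/y)+C$.
\end{enumerate}
\end{prop}

For lower bounds we need a statistic that reacts to a white noise and whose fluctuations are only of order $\sqrt N$.

\begin{prop}\label{test}
There are an integer $\ell_0$ and real numbers $\theta_0=1,\theta_1,\dots,\theta_{\ell_0}$ such that, for $N>\ell_0$, the quadratic form $Q_N(y)=\sum_{k=0}^{N-\ell_0-1}\sum_{\ell=0}^{\ell_0}\theta_\ell\,y_ky_{k+\ell}$ satisfies
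\begin{align*}
\E Q_N(Y)&=0,&\Var Q_N(Y)&\leq CN,\\
\E Q_N(Y^{(n)})&=(N-\ell_0)\big(-\eps_n+O(1/n)\big),&\Var Q_N(Y^{(n)})&\leq C(N+N^2\eta_n^2).
\end{align*}
Moreover, $\sum_{k<N}Y_k^2$ and $\sum_{k<N}(Y_k^{(n)})^2$ have variances at most $CN^{2-2\alpha}$.
\end{prop}

For $q=2$, and up to boundary terms, $Q_N/N$ is an integrated periodogram whose weight is orthogonal to $f_H$ and to $f_{(H+1)/2}$. The second condition makes the limit in Proposition 3 of \cite{BT} vanish. The three propositions lead to the main theorem.

\begin{theorem}\label{main}
There is $n_0$ such that, for all $n\geq n_0$ and all $N\geq1$,
\begin{equation}\label{order}
c\min\big(1,\sqrt N\,n^{1-2H}\big)\leq\dtv\big(P_N^{(n)},P_N\big)\leq C\min\big(1,\sqrt N\,n^{1-2H}\big).
\end{equation}
The distributional Laplacian $\Delta P_N$ is a finite signed measure with $c\sqrt N\leq\|\Delta P_N\|\leq C\sqrt N$, and
\begin{equation}\label{expansion}
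\Big\|P_N^{(n)}-P_N+\frac{\eps_n}2\,\Delta P_N\Big\|\leq C\big(N\eps_n^2+\sqrt N\,\eta_n\big).
\end{equation}
Let now $n\to\infty$ and $N=N(n)$.
\begin{enumerate}
\item $\dtv(P_N^{(n)},P_N)\to0$ if and only if $N/n^{4H-2}\to0$.
\item If $N/n^{4H-2}$ is bounded, the laws are mutually contiguous: for any Borel sets $A_n\subset\R^N$, $P_N(A_n)\to0$ if and only if $P_N^{(n)}(A_n)\to0$.
\item If $N/n^{4H-2}\to\infty$, then $\dtv(P_N^{(n)},P_N)\to1$. This remains true if the simulated sample is multiplied by an arbitrary positive factor.
\end{enumerate}
\end{theorem}

When $\kappa>0$, (\ref{expansion}) says that to first order the simulated sample is a true sample deprived of a white noise of variance $\eps_n$. Restoring this noise is effective well beyond the threshold.

\begin{theorem}\label{corrected}
Suppose that $\kappa>0$, and that $q$ is even or $\rho\geq0$. Let $\widetilde P_N^{(n)}$ be the law of $(Y_k^{(n)}+\sqrt{\eps_n}\,W_k)_{0\leq k<N}$, where the $W_k$ are independent standard Gaussian variables, independent of $X$. Then, for all $n\geq n_0$ and $N\geq1$,
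$$
\dtv\big(\widetilde P_N^{(n)},P_N\big)\leq C\sqrt N\,\eta_n .
$$
\end{theorem}

\subsection{Asymptotic behavior of the Whittle estimator}

Here $q=2$. Put $u=\partial_h\log g_h|_{h=H}$ and
$$
\gamma(H)=4\sqrt{\frac{2(2H-1)}{H(1+H)^2}}\ \frac{\int u\,f_{(H+1)/2}/f_H}{\int u^2},\qquad
b(H)=-\frac{\int u/f_H}{2\pi\sigma^2\int u^2}.
$$

\begin{theorem}\label{whittle}
The constants $\gamma(H)$ and $b(H)$ are strictly positive. If $N\to\infty$ and $n\to\infty$, at any relative speed, then
$$
\widehat H_{N,n}-H=\gamma(H)\,N^{H-1}R_{N,n}+b(H)\,\eps_n+o_P\big(N^{H-1}+|\eps_n|\big),
$$
where $R_{N,n}=\sigma^{-1}N^{-H}\sum_{k<N}Y_k^{(n)}$ converges in law to a standard Rosenblatt variable $R$.
\end{theorem}

Passing to subsequences, we immediately obtain the second threshold.

\begin{corollary}\label{cor}
Let $N,n\to\infty$. If $N^{1-H}\eps_n\to\tau\in\R$, then $N^{1-H}(\widehat H_{N,n}-H)$ converges in law to $\gamma(H)R+b(H)\tau$. If $N^{1-H}|\eps_n|\to\infty$, then $(\widehat H_{N,n}-H)/\eps_n\to b(H)$ in probability. In particular, $N^{1-H}(\widehat H_{N,n}-H)$ converges in law to $\gamma(H)R$ if and only if $N=o\big(n^{(2H-1)/(1-H)}\big)$.
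\end{corollary}

\begin{remark}
Since $1/(1-H)>2$, there is a range $n^{4H-2}\ll N\ll n^{(2H-1)/(1-H)}$ in which the simulated law is asymptotically singular to the true one while the Whittle estimator still has the right limit.
\end{remark}

\begin{remark}
By Theorem \ref{main} with $n$ very large, $\gamma(H)R$ is also the limit for true data, so we recover the limit theorem of \cite{BT}. Our expression for $\gamma(H)$ differs from the one printed in the arXiv version of that paper, where in particular a derivative in $H$ seems to be missing from the first integral. We do not use that formula.
\end{remark}

\section{Consequences for Monte-Carlo experiments}\label{mc}

Take $q=2$ and the FARIMA sequence of Lemma \ref{examples}. The first three rows of Table \ref{tab} give the exponent $e$ such that $n\gg N^e$ achieves the stated goal. The first two exponents are optimal.

When $H$ is near $1/2$, the missing fraction $\eps_n/\sigma^2$ of the variance is large for any realistic $n$, so a first order formula for the bias is crude. A simple indicator is then the lag one correlation. By (\ref{cov}) below, it equals $2^{2H_n-1}-1$ up to $O(1/n)$, where
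$$
H_n=\frac12+\frac12\log_2\Big(1+\frac{2^{2H-1}-1}{1-\eps_n/\sigma^2}\Big).
$$
In other words, at lag one the simulated data look like data of index $H_n$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
&$H=0.55$&$H=0.65$&$H=0.75$\\
\hline\hline
Faithful sample: $e=1/(4H-2)$&5&1.67&1\\
Correct Whittle limit: $e=(1-H)/(2H-1)$&4.5&1.17&0.5\\
Faithful sample with added noise: $e=1/(2H)$&0.91&0.77&0.67\\
\hline
$\kappa/\sigma^2$&0.669&0.273&0.089\\
$H_n$ for $n=10^2$&0.584&0.660&0.752\\
$H_n$ for $n=10^3$&0.574&0.655&0.751\\
$H_n$ for $n=10^6$&0.560&0.651&0.750\\
\hline
Mean Whittle estimate in \cite{BT}, $N=20000$&0.571&0.656&0.746\\
\hline
\end{tabular}
\end{center}
\caption{Block lengths and apparent index. The last row is quoted from \cite{BT}. The other rows are evaluations of formulas, not simulations.}\label{tab}
\end{table}

The bias reported in \cite{BT} for $H=0.55$ and $H=0.65$ has the sign and the size that blocks of a few hundred or a few thousand terms would produce. That paper does not give its value of $n$, so this is a plausible explanation of its table and not a verification.

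\section{Proofs}\label{proofs}

We begin with two lemmas on the kernels, which are all invariant under $(x,y)\mapsto(x+1,y+1)$. For $0\leq j\leq q-1$, put
$$
w_j(t)=|t|^{-(j+1)\alpha}\min\Big(1,\frac1{n|t|}\Big).
$$

\begin{lemma}\label{kernels}
For $x\neq y$ and $s\in[0,1]$,
\begin{equation}\label{pointwise}
|L_s(x,y)|\leq C|x-y|^{-\alpha},\qquad |L_s(x,y)-K(x,y)|+|D(x,y)|\leq Cw_0(x-y).
\end{equation}
Furthermore,
\begin{equation}\label{wint}
\int_\R w_j\leq Cn^{(j+1)\alpha-1},\qquad \int_{I_0}\int_{\R\setminus I_0}w_{q-1}(x-y)\,dy\,dx\leq\frac Cn,
\end{equation}
\begin{equation}\label{cov}
q!\int_0^1\int_\R(K^q-K_n^q)\,dy\,dx=\eps_n,\qquad
\sum_{\ell\in\Z}\big|\Cov(Y_0^{(n)},Y_\ell^{(n)})-q!\,r_q(\ell)+\eps_n\1_{\ell=0}\big|\leq\frac Cn .
\end{equation}
\end{lemma}
{\bf Proof:} The integer $i=\lfloor nx\rfloor-\lfloor ny\rfloor$ differs from $n(x-y)$ by at most $1$. Since $|\rho(i)|\leq C(1+|i|)^{-\alpha}$, we get $|K_n|\leq CK$. If $n|x-y|\geq2$, Assumption A gives $|K_n-K|\leq Cn^{\alpha}(n|x-y|)^{-\alpha-1}$. The same bounds hold for $K_m^*$, with $m\geq n$ in place of $n$. This proves (\ref{pointwise}).

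The first bound in (\ref{wint}) follows by scaling, as $0<(j+1)\alpha<1$. The second integral equals
$$
\int_\R w_{q-1}(t)\min(1,|t|)\,dt\leq\frac1n\int_\R|t|^{-q\alpha-1}\min(1,|t|)\,dt\leq \frac Cn.
$$

Finally, $|K^q-K_n^q|\leq Cw_{q-1}(x-y)$, so the integral in (\ref{cov}) converges absolutely. For $n=1$, restricting $y$ to $[-T,T+1)$ and letting $T\to\infty$ identifies it with (\ref{kappa}). Scaling gives the factor $n^{q\alpha-1}=n^{1-2H}$. The last inequality then follows from $\Cov(Y_0^{(n)},Y_\ell^{(n)})=q!\int_{I_0}\int_{I_\ell}K_n^q$ and (\ref{wint}). \qed

Put $d=65(q-1)$. For $n\geq d$, divide each $I_k$ into $d$ intervals $J_{k,1},\dots,J_{k,d}$, with endpoints in $n^{-1}\Z$ and lengths at least $1/(2d)$. Let $\Pi$ be the orthogonal projection of $L^2([0,N))$ onto the functions that are constant on each of these intervals. We identify kernels with integral operators on $L^2([0,N))$.

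\begin{lemma}\label{domination}
There is $a>0$, independent of $N$, $n\geq d$, $m$ and $s$, such that $L_s\geq a\Pi$.
\end{lemma}
{\bf Proof:} Let $f\in L^2([0,N))$ and $\chi=\Pi f$, both extended by zero to $\R$. The steps of $\chi$ have length at least $1/(2d)$, so $\|\chi(\cdot+t)-\chi\|_2^2\leq C\min(1,|t|)\|\chi\|_2^2$. By Plancherel's formula,
$$
\int_\R|\lambda|^{1-\alpha}|\widehat\chi(\lambda)|^2d\lambda=c\int_\R|t|^{\alpha-2}\|\chi(\cdot+t)-\chi\|_2^2\,dt\leq C\|\chi\|_2^2 .
$$
Since $\langle f,Kf\rangle=c\int_\R|\lambda|^{\alpha-1}|\widehat f(\lambda)|^2d\lambda$, the Cauchy-Schwarz inequality yields
$$
\|\chi\|_2^4=\langle f,\chi\rangle^2\leq C\langle f,Kf\rangle\|\chi\|_2^2 .
$$
Hence $K\geq c\Pi$.

Let $\Pi_m$ be the projection onto the functions that are constant on the cells of length $1/m$. Then $K_m^*=\Pi_mK\Pi_m\geq c\,\Pi_m\Pi\Pi_m=c\Pi$, and this includes the case $m=n$. By (\ref{fh}) with $h=1-\alpha/2$, the spectral density of $r_1$ is at most $C|\lambda|^{\alpha-1}$. Assumption A therefore gives $K_n\geq cK_n^*$. The lemma follows because $L_s$ is a convex combination of $K_n$ and $K_m^*$. \qed

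\noindent{\bf Proof of Lemma \ref{examples}:} In the first case, the conditions on the covariance and on the spectral density follow from the definition of $r_1$ and from (\ref{fh}). Moreover $\kappa^*=q!\sum_{j\in\Z}(r_q(j)-r_1(j)^q)$, which is positive by Jensen's inequality.

In the second case, the spectral density is $v_H|2\sin(\lambda/2)|^{-H}/(2\pi)$ with $v_H=\pi/(\Gamma(1-H)\sin(\pi H/2))$. Stirling's formula gives $\rho(j)=j^{H-1}(1+O(1/j))$, locally uniformly for complex $H$ in the strip $0<\operatorname{Re}H<1$. With $\zeta$ the Riemann zeta function, (\ref{kappa}) becomes
$$
\frac\kappa2=-\rho(0)^2-2\sum_{j\geq1}\big(\rho(j)^2-j^{2H-2}\big)-2\zeta(2-2H).
$$
The right side is meromorphic in the strip. For $H\in(0,1/2)$ it equals $-\sum_{j\in\Z}\rho(j)^2$, which is $-v_H^2\Gamma(1-2H)/\Gamma(1-H)^2$ by Parseval's formula. Analytic continuation gives (\ref{farima}). \qed

\noindent{\bf Proof of Proposition \ref{scalar}:} We have $|DL_s^{q-1}|\leq Cw_{q-1}(x-y)$ and $qDL_s^{q-1}=\partial_sL_s^q$. The assertions on $\beta$ thus follow from Lemma \ref{kernels}, applied to $K_n$ and to $K_m^*$. Since $\E B_{kl}=q\,q!\int_{I_k}\int_{I_l}DL_s^{q-1}$, (\ref{wint}) also gives
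$$
\sum_l\big|\E B_{kl}-\beta(s)\1_{k=l}\big|\leq C/n\leq C\eta_n .
$$
It remains to prove that $\sum_l\Var B_{kl}\leq C\eta_n^2$ for each $k$.

Apply (\ref{diagram}) with exponent $q-1$, and use $A^{j_1}B^{j_2}\leq A^{j_1+j_2}+B^{j_1+j_2}$ for $A,B\geq0$. By (\ref{pointwise}), $\Var B_{kl}$ is at most a constant times a sum of integrals
\begin{equation}\label{four}
\int w_j(y-x)\,w_j(y'-x')\,|x'-x|^{-p\alpha}|y'-y|^{-p\alpha}\,dx\,dy\,dx'\,dy',\qquad j+p=q-1,\quad p\geq1 .
\end{equation}
Here $(x,y)\in I_k\times I_l$, and $(x',y')$ ranges over $I_k\times I_l$ or, after an exchange of names, over $I_l\times I_k$.

Put $t=y-x$, $t'=y'-x'$, $z=x'-x$ and $\delta=t'-t$, so that $y'-y=z+\delta$. Since $\max(|z|,|z+\delta|)\geq|\delta|/2$,
$$
|z|^{-p\alpha}|z+\delta|^{-p\alpha}\leq C|\delta|^{-(p-1)\alpha}\big(|z|^{-(p+1)\alpha}+|z+\delta|^{-(p+1)\alpha}\big).
$$
For fixed $(x,t,t')$ the index $l$ is determined, and $z$ stays in an interval of length one. As $(p+1)\alpha\leq q\alpha<1$, the sum of (\ref{four}) over $l$ is at most
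$$
C\int_{\R^2}w_j(t)w_j(t')|t-t'|^{-(p-1)\alpha}dt\,dt' .
$$
For $n=1$ this integral is finite: $w_j$ is integrable, and the integral in $t'$ is bounded in $t$ because $(j+1)\alpha+(p-1)\alpha<1$. By scaling, it is a constant times
$$
n^{2(j+1)\alpha-2+(p-1)\alpha}=n^{(2q-p-1)\alpha-2}\leq\eta_n^2 .
$$
\qed

\noindent{\bf Proof of Proposition \ref{ibp}:} By Lemma \ref{domination}, on $[0,N)$ we may write
$$
\xi_s=\xi'+\sqrt a\sum_{k=0}^{N-1}\sum_{i=1}^dG_{k,i}\,|J_{k,i}|^{-1/2}\1_{J_{k,i}},
$$
where $\xi'$ is a Gaussian step process with covariance operator $L_s-a\Pi$, and the $G_{k,i}$ are independent standard Gaussian variables, independent of $\xi'$. We condition on $\xi'$, denote the conditional expectation by $\E'$, and put $G_k=(G_{k,i})_{i\leq d}$. Then
$$
F_k^s=\sum_{i=1}^dp_{k,i}(G_{k,i}),
$$
where $p_{k,i}$ is a polynomial of degree $q$ with leading coefficient $a^{q/2}|J_{k,i}|^{1-q/2}\geq a^{q/2}$. Its other coefficients depend on $\xi'$, but the constants below do not.

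Let $M_{k,i}\geq a^{q/2}$ be the largest modulus of a coefficient of $p'_{k,i}$. Define
$$
\bar p_{k,i}=\frac{p'_{k,i}}{M_{k,i}},\qquad
\Lambda_k=\sum_{i=1}^d\bar p_{k,i}(G_{k,i})^2,\qquad
\omega_{k,i}=\frac{\bar p_{k,i}(G_{k,i})}{M_{k,i}\Lambda_k}.
$$
The largest coefficient of $\bar p_{k,i}$ has modulus one, so its Gaussian $L^2$ norm is at least $c$. By (\ref{cw}) and independence, the conditional probability of $\{\Lambda_k\leq t^2\}$ is at most $Ct^{d/(q-1)}=Ct^{65}$. Hence
\begin{equation}\label{negative}
\E'\Lambda_k^{-32}\leq C .
\end{equation}

The vector field $\sum_i\omega_{k,i}\,\partial/\partial G_{k,i}$ sends $F_k^s$ to $1$ and every other $F_l^s$ to $0$. It therefore sends $\varphi(F^s)$ to $\partial_k\varphi(F^s)$. Its adjoint for the Gaussian measure is
$$
T_kf=\sum_{i=1}^d\Big(G_{k,i}-\frac\partial{\partial G_{k,i}}\Big)(\omega_{k,i}f).
$$
The operators $T_k$ act on different variables and commute.

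Let $P$ be a polynomial of degree at most $2q$ in at most two of the vectors $G_k$, and let $\nu_k\geq0$ be integers with $\sum_k\nu_k\leq4$. By induction,
\begin{equation}\label{rational}
\Big(\prod_kT_k^{\nu_k}\Big)P=\widetilde P\,\prod_k\Lambda_k^{-2\nu_k},
\end{equation}
where $\widetilde P$ is a polynomial of bounded degree, in a bounded number of variables, with coefficients at most $C(\E'P^2)^{1/2}$. By (\ref{negative}) and the Cauchy-Schwarz inequality, the conditional second moment of (\ref{rational}) is at most $C\,\E'P^2$. In the same way, $U_k=T_k^21$ satisfies $\E'|U_k|^3\leq C$. The integrations by parts below are justified by replacing $\Lambda_k$ with $\Lambda_k+\delta$ and letting $\delta\to0$, since expressions of the form (\ref{rational}) provide dominating functions. In particular, (\ref{rational}) has mean zero with respect to $G_k$ whenever $\nu_k\geq1$.

1. Let $r=1$ and $U_{jkl}=T_j^2T_kT_lA_{kl}$. Integration by parts gives
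$$
\sum_{k,l}\E'\big[A_{kl}\,\partial_k\partial_l\Delta\varphi(F^s)\big]=\E'\Big[\varphi(F^s)\sum_{j,k,l}U_{jkl}\Big].
$$
The variable $U_{jkl}$ depends only on the $G_i$ with $i\in\{j,k,l\}$, and it is centered in each of them. Two such variables are therefore orthogonal unless their sets of indices coincide. Each set arises from at most six triples, so
$$
\E'\Big(\sum_{j,k,l}U_{jkl}\Big)^2\leq6\sum_{j,k,l}\E'U_{jkl}^2\leq CN\sum_{k,l}\E'A_{kl}^2 .
$$
We conclude by integrating over $\xi'$ and applying the Cauchy-Schwarz inequality. For $r=0$ the argument is the same with $T_kT_lA_{kl}$ and no sum over $j$.

2. We have $\E\Delta\varphi(F^s)=\E[\varphi(F^s)\sum_kU_k]$, and the $U_k$ are conditionally independent and centered. Put
$$
U_k'=U_k\1_{|U_k|\leq\sqrt N}-\E'\big[U_k\1_{|U_k|\leq\sqrt N}\big],\qquad S'=N^{-1/2}\sum_kU'_k .
$$
The third moment bound gives $\sum_k\E|U_k-U_k'|\leq C$. Since $e^x\leq1+x+2x^2$ for $|x|\leq2$, we also have $\E e^{|S'|}\leq C$. Now $|S'|\leq A+e^{|S'|-A}$ for every $A$. Taking $A=\log(1/y)$, we get
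$$
\E\big[\varphi(F^s)|S'|\big]\leq y\log(1/y)+Cy,
$$
which proves the claim. The case $y=0$ is trivial. \qed

\noindent{\bf Proof of Proposition \ref{test}:} Since $r_j(\ell)\sim\ell^{-j\alpha}$, the sequences $(r_j(\ell))_{\ell\geq1}$, $0\leq j\leq q$, are linearly independent. Equivalently, the vectors $(r_0(\ell),\dots,r_q(\ell))$, $\ell\geq1$, span $\R^{q+1}$. We can therefore choose $\ell_0$ and $\theta_0=1,\theta_1,\dots,\theta_{\ell_0}$ such that
\begin{equation}\label{orth}
\sum_{\ell=0}^{\ell_0}\theta_\ell\,r_j(\ell)=0,\qquad 0\leq j\leq q .
\end{equation}
Let $V_k=\sum_\ell\theta_\ell Y_k^{(n)}Y_{k+\ell}^{(n)}$. By (\ref{cov}) and (\ref{orth}) with $j=q$, we have $\E V_k=-\eps_n+O(1/n)$. By hypercontractivity, $\E V_k^2\leq C$.

For $j<q$, consider the signed measure
$$
\mu_j(dx,dy)=\sum_\ell\theta_\ell\1_{I_0\times I_\ell}(x,y)K_n(x,y)^j\,dx\,dy,
$$
which satisfies $\|\mu_j\|\leq C$. By (\ref{orth}) and Lemma \ref{kernels}, its total mass is $0$ for $j=0$, and is $O(\int_\R w_{j-1})=O(\eta_n)$ for $1\leq j<q$.

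By (\ref{diagram}), $\Cov(V_0,V_k)$ is a fixed linear combination of integrals against $\mu_j\otimes\mu_j$, $j<q$. Each integrand is a product of $2(q-j)$ values of $K_n$ at pairs of points whose distance is $|k|+O(1)$. For $|k|\geq2\ell_0+4$, (\ref{pointwise}) shows that this product is $|k|^{-2(q-j)\alpha}(1+O(1/|k|))$. Hence
$$
|\Cov(V_0,V_k)|\leq C\big(\eta_n^2+(1+|k|)^{-1-2\alpha}\big),\qquad k\in\Z,
$$
which gives the bound on $\Var Q_N(Y^{(n)})$.

The same computation, without cancellation, shows that the covariances of the sequence $(Y_k^{(n)})^2$ are $O((1+|k|)^{-2\alpha})$. Since $2\alpha<1$, this gives the bound $CN^{2-2\alpha}$. The assertions on $Y$ follow by letting $n\to\infty$ with $N$ fixed. \qed

\noindent{\bf Proof of Theorem \ref{main}:} Let $n\geq d$ and $\varphi\in C_b^\infty(\R^N)$. We use (\ref{interp}), Proposition \ref{scalar}, and Proposition \ref{ibp} with $A_{kl}=B_{kl}-\beta(s)\1_{k=l}$ and with $A_{kl}=\1_{k=l}$. For $r\in\{0,1\}$, this gives
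\begin{align}
\Big|\frac d{ds}\E\Delta^r\varphi(F^s)-\frac{\beta(s)}2\,\E\Delta^{r+1}\varphi(F^s)\Big|&\leq CN^{(r+1)/2}\eta_n\|\varphi\|_\infty,\label{flow}\\
\big|\E\Delta^{r+1}\varphi(F^s)\big|&\leq CN^{(r+1)/2}\|\varphi(F^s)\|_2 .\label{lap}
\end{align}

{\it The upper bound and the expansion.} Taking $r=0$, integrating in $s$ and letting $m\to\infty$, we obtain the upper bound in (\ref{order}). Taking $r=1$, we find $|\E\Delta\varphi(F^s)-\E\Delta\varphi(F^1)|\leq CN|\eps_n|\,\|\varphi\|_\infty$. We insert this into (\ref{flow}) with $r=0$, integrate, and let $m\to\infty$. The result is
\begin{equation}\label{weak}
\Big|\E\varphi(Y)-\E\varphi(Y^{(n)})-\frac{\eps_n}2\,\E\Delta\varphi(Y)\Big|\leq C\big(N\eps_n^2+\sqrt N\eta_n\big)\|\varphi\|_\infty .
\end{equation}
Letting $m\to\infty$ in (\ref{lap}) with $s=1$ gives $|\E\Delta\varphi(Y)|\leq C\sqrt N\|\varphi(Y)\|_2$. By the Riesz theorem, there is $S_N\in L^2(P_N)$ such that
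\begin{equation}\label{score}
\E\Delta\varphi(Y)=\E\big[\varphi(Y)S_N(Y)\big],\qquad\|S_N\|_2\leq C\sqrt N .
\end{equation}
Thus $\Delta P_N=S_NP_N$ and $\|\Delta P_N\|=\|S_N\|_1\leq C\sqrt N$. Now (\ref{expansion}) follows from (\ref{weak}).

{\it The lower bound.} A smooth cutoff extends (\ref{score}) to polynomials. The choice $\varphi(y)=|y|^2$ shows that $\|S_N\|_1>0$ for every $N$. For $N>2\ell_0$, take $\varphi=Q_N$, whose Laplacian is $2(N-\ell_0)\geq N$. H\"older's inequality, hypercontractivity and Proposition \ref{test} give
$$
N\leq\|Q_N(Y)\|_4\,\|S_N\|_{4/3}\leq C\sqrt N\,\|S_N\|_1^{1/2}\|S_N\|_2^{1/2}.
$$
Hence $\|\Delta P_N\|\geq c\sqrt N$ for all $N\geq1$.

Recall that $\eta_n=o(|\eps_n|)$. By (\ref{expansion}), there are $\tau_0>0$ and $n_0$ such that $\dtv(P_N^{(n)},P_N)\geq c\sqrt N|\eps_n|$ whenever $n\geq n_0$ and $N\eps_n^2\leq\tau_0$. Enlarge $n_0$ so that $\eps_n^2\leq\tau_0$. The distance is nondecreasing in $N$, so for larger $N$ it is at least its value at $\lfloor\tau_0/\eps_n^2\rfloor$, which is bounded below. This completes (\ref{order}) and proves assertion 1.

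{\it Contiguity.} Suppose that $N\eps_n^2$ is bounded. Let $0\leq\varphi\leq1$ and $y(s)=\E\varphi(F^s)$. By (\ref{flow}) and the second part of Proposition \ref{ibp},
$$
|y'|\leq My\log(e/y)+\delta_n,\qquad\delta_n=C\big(|\eps_n|+\sqrt N\eta_n\big)\to0,
$$
with $M$ independent of $n$, $m$ and $\varphi$. For large $n$, the function $z=(y+\delta_n)/2$ takes values in $(0,1]$. Since $x\log(e/x)$ increases on $[0,1]$, it satisfies $|z'|\leq(M+1)z\log(e/z)$. Thus $\log\log(e/z)$ varies by at most $M+1$ on $[0,1]$. With $\vartheta=e^{-M-1}$, it follows that
$$
y(0)\leq2e\big(y(1)+\delta_n\big)^\vartheta,\qquad y(1)\leq2e\big(y(0)+\delta_n\big)^\vartheta .
$$
Let $m\to\infty$, and then approximate the indicator of a Borel set $A$ by such functions $\varphi$ in $L^1(P_N+P_N^{(n)})$. We obtain $P_N^{(n)}(A)\leq2e(P_N(A)+\delta_n)^\vartheta$, and the same inequality with the two laws exchanged. This proves assertion 2.

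{\it Singularity.} Suppose that $N\eps_n^2\to\infty$. By Proposition \ref{test}, (\ref{cov}) and Chebyshev's inequality, the statistic
$$
\frac{Q_N(y)}{\eps_n\sum_{k<N}y_k^2}
$$
tends in probability to $0$ under $P_N$ and to $-1/\sigma^2$ under $P_N^{(n)}$. It is invariant under rescaling of $y$, which proves assertion 3. \qed

\noindent{\bf Proof of Theorem \ref{corrected}:} Put
$$
v(s)=\int_s^1\beta(t)\,dt=q!\int_0^1\int_\R\big(L_1^q-L_s^q\big)\,dy\,dx .
$$
The kernel $L_s$ is affine in $s$, and either $q$ is even or $L_s\geq0$. Hence $v$ is concave. Also $v(1)=0$, and $v(0)=\eps_n-\kappa^*m^{1-2H}>0$ for large $m$. Therefore $v\geq0$ on $[0,1]$.

For $\varphi\in C_b^\infty(\R^N)$, let $\varphi_s(y)=\E\varphi(y+\sqrt{v(s)}\,W)$, where $W=(W_k)_{k<N}$. Then $\|\varphi_s\|_\infty\leq\|\varphi\|_\infty$ and $\partial_s\varphi_s=-\frac12\beta(s)\Delta\varphi_s$. This cancels the Laplacian in (\ref{flow}) and leaves
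$$
\Big|\frac d{ds}\E\varphi_s(F^s)\Big|\leq C\sqrt N\eta_n\|\varphi\|_\infty .
$$
It suffices to integrate over $[0,1]$ and let $m\to\infty$. \qed

\noindent{\bf Proof of Theorem \ref{whittle}:} Here $q=2$ and $\alpha=1-H$. Since $R_{N,n}=Y_0^{(Nn)}/\sigma$, this variable is bounded in $L^2$ and converges in law to $R$. Write
$$
\overline Y=\frac1N\sum_{k<N}Y_k^{(n)}=\sigma N^{H-1}R_{N,n},\qquad
\widehat r(\ell)=\frac1N\sum_{k=0}^{N-1-|\ell|}Y_k^{(n)}Y_{k+|\ell|}^{(n)},
$$
with $\widehat r(\ell)=0$ for $|\ell|\geq N$.

{\it The empirical covariances.} We claim that
\begin{equation}\label{emp}
N^{1-H}\big\|\widehat r(\ell)-\E\widehat r(\ell)-4r_1(\ell)\overline Y\big\|_2
\end{equation}
is bounded uniformly in $\ell$, $N$, $n$, and tends to $0$ for each $\ell$ as $N,n\to\infty$. We may take $\ell\geq0$.

The norm of $K_n$ in $L^2(I_k\times I_l)$ is at most $C(1+|k-l|)^{H-1}$. For $p=2$, each term of (\ref{diagram}) is a product of two of the parenthesized factors, and at most one of them is $K_{12}K_{34}$. The Cauchy-Schwarz inequality therefore gives
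$$
\big|\Cov\big(Y_0^{(n)}Y_\ell^{(n)},\,Y_k^{(n)}Y_{k+\ell}^{(n)}\big)\big|\leq C\sum_{i\in\{k-\ell,\,k,\,k+\ell\}}(1+|i|)^{2H-2}.
$$
Hence $\Var\widehat r(\ell)\leq CN^{2H-2}$, which proves the uniform bound.

Now fix $\ell$ and put $V_k=Y_k^{(n)}Y_{k+\ell}^{(n)}-4r_1(\ell)Y_k^{(n)}$. For the step process $\xi_0$ with covariance $K_n$,
$$
\wick{\xi_0(x)^2}\wick{\xi_0(y)^2}=\wick{\xi_0(x)^2\xi_0(y)^2}+4K_n(x,y)\wick{\xi_0(x)\xi_0(y)}+2K_n(x,y)^2,
$$
where the Wick products on the right lie in the fourth and second chaos. The components of $V_0$ and $V_k$ in the fourth chaos have covariance $O(|k|^{4H-4})$. The component of $V_0$ in the second chaos is $\int\wick{\xi_0(x)\xi_0(y)}d\mu$, where
$$
\mu(dx,dy)=4\,\1_{I_0\times I_\ell}K_n(x,y)\,dx\,dy-4r_1(\ell)\1_{I_0}(x)\,dx\,\delta_x(dy).
$$
This measure has bounded norm, and its total mass is $O(\int_\R w_0)=O(n^{-H})$. As in the proof of Proposition \ref{test}, with a constant depending on $\ell$,
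$$
|\Cov(V_0,V_k)|\leq C_\ell\big(n^{-2H}|k|^{2H-2}+|k|^{2H-3}+|k|^{4H-4}\big),\qquad k\neq0 .
$$
Thus $\Var\sum_{k<N}V_k=o(N^{2H})$. The $\ell$ boundary terms are negligible, and the claim is proved.

{\it Consistency.} By (\ref{emp}) and (\ref{cov}), $\widehat J_{N,n}(g)\to\sigma^2\int gf_H$ in probability for every trigonometric polynomial $g$. Since $|\widehat J_{N,n}(g)|\leq\widehat r(0)\|g\|_\infty$, the convergence holds uniformly on compact sets of continuous periodic functions. By (\ref{fh}),
\begin{equation}\label{regular}
\frac1{g_h(\lambda)}=\frac{A(h,\lambda)\,|\lambda|^{2h-1}}{1+B(h,\lambda)\,|\lambda|^{2h+1}},
\end{equation}
with $A$ and $B$ smooth, positive and even in $\lambda$. So $h\mapsto1/g_h$ is of class $C^2$ from $\Theta$ into the continuous periodic functions. The contrast and its first two derivatives thus converge, uniformly on $\Theta$, to $\Phi(h)=\sigma^2a_H\int g_H/g_h$ and its derivatives.

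Since $\int\log g_h=0$ for all $h$, Jensen's inequality shows that $H$ is the only minimizer of $\Phi$. Differentiating the same identity gives $\int u=0$ and $\Phi''(H)=\sigma^2a_H\int u^2>0$. Hence $\widehat H_{N,n}\to H$ in probability, and the mean value theorem yields
\begin{equation}\label{taylor}
\widehat H_{N,n}-H=-\frac{\widehat J_{N,n}(\psi)}{\Phi''(H)+o_P(1)},\qquad\psi=\partial_h(1/g_h)\big|_{h=H}=-\frac{a_Hu}{f_H},
\end{equation}
with probability tending to one.

{\it The numerator.} By (\ref{regular}), $\psi$ is periodic and absolutely continuous, with $\psi'\in L^p$ for some $p>1$. By the Hausdorff-Young inequality, its Fourier coefficients $\psi_\ell=\frac1{2\pi}\int\psi(\lambda)e^{i\ell\lambda}d\lambda$ are absolutely summable. We have $\widehat J_{N,n}(\psi)=\sum_\ell\psi_\ell\widehat r(\ell)$, and the spectral density of $r_1$ is $r_1(0)f_{(H+1)/2}$, with $r_1(0)=2/(H(H+1))$. Dominated convergence and (\ref{emp}) give
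$$
\widehat J_{N,n}(\psi)-\E\widehat J_{N,n}(\psi)=4r_1(0)\Big(\int\psi f_{(H+1)/2}\Big)\overline Y+o_P(N^{H-1}).
$$
Next, $2\sum_\ell\psi_\ell r_2(\ell)=\sigma^2\int\psi f_H=0$, and $\min(1,|\ell|/N)\,r_2(\ell)\leq CN^{2H-2}$ for all $\ell$. By (\ref{cov}),
$$
\E\widehat J_{N,n}(\psi)=-\psi_0\,\eps_n+O\big(n^{-1}+N^{2H-2}\big).
$$
Inserting these two relations into (\ref{taylor}) gives the expansion, because $\psi_0/\Phi''(H)=b(H)$ and $r_1(0)/\sigma=\sqrt{2(2H-1)/(H(1+H)^2)}$.

{\it The signs.} For $0<x<1/2$ and $p>1$, put
$$
E_p(x)=\sum_{k\in\Z}|x+k|^{-p}=\frac1{\Gamma(p)}\int_0^\infty t^{p-1}\,\frac{\cosh(t(\frac12-x))}{\sinh(t/2)}\,dt .
$$
Under the probability whose density is proportional to the integrand,
$$
\partial_p\partial_x\log E_p(x)=-\Cov\big(\log t,\ t\tanh(t(\tfrac12-x))\big)<0,
$$
because both functions of $t$ are strictly increasing. Since $E_2(x)=\pi^2/\sin^2(\pi x)$, the function $f_h(2\pi x)$ is proportional to $E_{1+2h}(x)/E_2(x)$. Consequently $u$, $f_H$ and $f_{(H+1)/2}/f_H$ are strictly decreasing on $(0,\pi)$. These functions are even and $\int u=0$. Chebyshev's inequality for monotone functions then gives $\int u/f_H<0$ and $\int uf_{(H+1)/2}/f_H>0$, that is, $b(H)>0$ and $\gamma(H)>0$. \qed

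\end{document}
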